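# Revenue Guarantees for Ad Auctions with Targeting Information: A Short Proof, a Counterexample, and a Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

A publisher selling ad slots often knows an impression's audience segment when advertisers do not. For this setting, Tunuguntla, Mela, and Pratt (2026) propose the Information-Bundling Position Auction (IBPA). They state that it earns at least $1-1/e\approx63\%$ of the optimal revenue whenever valuations are independent across advertisers. We show that this statement is false in that generality. IBPA need not exist, and where it exists its share of the optimal revenue can be arbitrarily small.

We give short, elementary proofs of two correct versions. First, if IBPA exists and valuations have finite means, it earns at least a $1-e^{-\kappa}$ share, where $\kappa\in(0,1]$ is an explicit function of the slot effects. This equals $1-1/e$ for log-concave slot effects, which include one or two slots, identical slots, and geometric decay. Second, a different truthful mechanism, built from known contention-resolution ideas, attains $1-1/e$ for all slot effects and all independent priors.

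**Keywords:** Position Auctions, Targeting, Marginal Revenue, Contention Resolution, Mechanism Design

## 1 Introduction

In search and display advertising, the worth of a click depends on who is clicking. Publishers typically hold this information. Advertisers hold a valuation for each audience segment, so the publisher faces a multidimensional auction design problem.

Tunuguntla, Mela, and Pratt (2026), henceforth TMP, address this problem with IBPA. The mechanism summarizes each advertiser by a revenue curve, which records the revenue obtainable at each probability of allocation. It converts each bid into a uniformly distributed quantile and ranks advertisers by the slopes of their curves at those quantiles. TMP's Theorem 5 states that IBPA earns a $1-1/e$ share of the optimal revenue for all slot effects and all independent priors. Their argument combines a relaxation with one constraint per subset of advertisers, a single-dimensional analog market, submodularity, and the correlation-gap theorem.

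This paper asks how simply that guarantee can be proved. It cannot be proved as stated, because it is false. We establish three results in its place.

First, we bound IBPA's revenue using one capacity constraint and the inequality $1-x\le e^{-x}$ (Theorem 2). The bound assumes that IBPA exists and that valuations have finite means. It gives the constant $1-1/e$ for log-concave slot effects and an explicit constant for all others.

Second, we recover the constant $1-1/e$ under TMP's original hypotheses by changing the mechanism (Theorem 3). Advertisers buy requests for particular slots, and a lottery grants every request with the same probability. The proof is one integral.

Third, we show that some restriction or change is necessary (Theorem 4). There are markets with identically distributed advertisers in which IBPA exists and earns an arbitrarily small share of the optimum.

We next review related work and present examples that locate the two gaps in the original argument. We then define the mechanisms, state the results, and discuss their limits. The Web Appendix contains the proofs, which use none of TMP's results.

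## 2 Background and Related Literature

### 2.1 The Marginal Revenue Framework

Ranking by marginal revenue originates with Myerson (1981) and Bulow and Roberts (1989). Alaei et al. (2013) extend it to multidimensional agents who are each either served or not served. They obtain $1-1/e$ under matroid constraints through the correlation gap (Yan 2011). This is the closest antecedent of Theorem 2, and our upper bound on optimal revenue is their ex-ante bound with only one constraint retained.

The lower bound estimates a concave function of a sum of independent indicators. Barman, Fawzi, and Fermé (2021) study such functions in general, including the geometric case. Our condition on slot effects is a discrete form of the "new better than used in expectation" property, whose comparison with the exponential law is classical (Barlow and Proschan 1975). We use that comparison in place of the correlation-gap theorem.

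### 2.2 Contention Resolution

Alaei (2014) builds auctions by rounding single-buyer mechanisms that respect supply in expectation. Bhawalkar et al. (2024) give a general framework in which interim allocations and payments are scaled by a common factor. Goldner, Lundy, and Tsilivis (2026) likewise equalize service probabilities, for a different objective. A single item can be granted to each requester with probability $1-1/e$ (Feige and Vondrák 2006), and the lottery we use is the single-item scheme of Lee and Singla (2018).

Theorem 3 applies these ideas, and we claim no novelty for them. We let each advertiser request at most one slot, so the limit of one slot per advertiser costs nothing further. For finite type spaces, exact optimization is also possible, by heavier methods (Cai, Daskalakis, and Weinberg 2012).

### 2.3 Bundling

Bundling can outperform separate sales by a logarithmic factor (Hart and Nisan 2017; Babaioff et al. 2020). Our counterexample transfers this familiar gap to tiers of slots, which IBPA in effect sells separately.

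## 3 Numerical Examples and Intuition

Throughout this section, click-through rates equal slot effects, and $\Phi(q)$ denotes the revenue curve.

### 3.1 Two Segments: The Quantile Mapping Can Fail to Exist

Take one slot and two equally likely segments. Advertiser 1 has the known valuation vector $(1,0)$ and advertiser 2 has $(0,1)$. Revealing the segment and charging 1 is optimal and earns 1.

Both revenue curves are $\Phi(q)=\min\{q,1/2\}$. The menus that generate the rising part of advertiser 1's curve never serve segment 2. Yet a uniform quantile makes advertiser 1 win segment 2 with positive probability. No uniform quantile mapping can therefore reproduce those menus, as TMP's Web Appendix B requires.

Changing the payments does not help. With uniform quantiles, the advertiser who values the realized segment has zero marginal revenue half the time and is then excluded. Total value, and hence individually rational revenue, is at most $1/2$.

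### 3.2 Unequal Slots: The Ex-Ante Benchmark Can Be Out of Reach

Take one segment, 16 advertisers, and 16 slots with effects $(1,\frac14,\dots,\frac14)$. Each value is 4 with probability $1/4$ and is otherwise 0, so $\Phi(q)=\min\{4q,1\}$.

TMP's relaxation requires only that any $k$ advertisers receive a total expected slot effect no greater than that of the best $k$ slots. It thus permits $q=1/4$ for everyone and has value $\mathrm{Rev}^{\mathrm{EA}}=16$. In a feasible mechanism, the top slot creates value at most 4. The other slots create expected value at most $16\cdot\frac14\cdot4\cdot\frac14=4$.

Revenue is therefore at most $8<(1-1/e)\cdot16$. This contradicts the step $\mathrm{Rev}^{\mathrm{IBPA}}\ge(1-1/e)\mathrm{Rev}^{\mathrm{EA}}$ in TMP's proof. The correlation gap concerns probabilities of being served, whereas the relaxation's variables are expected slot effects.

### 3.3 Geometric Slots: Why a Short Proof Works

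Suppose the slot effects are $1,\frac12,\frac14,\dots$. Each successive ad then captures half of the remaining clicks, so $N$ ads leave a fraction $2^{-N}$ unused. If advertisers qualify independently, $\mathbb E[2^{-N}]$ is a product with one factor per advertiser. Bounding this product by an exponential produces $1-1/e$.

## 4 Problem Setup and Proposed Mechanism

### 4.1 Model

We use TMP's model. There are $S$ slots with effects $1=\alpha_1\ge\dots\ge\alpha_S>0$, and we put $\alpha_s=0$ for $s>S$. Segment $t\in[T]$ occurs with probability $p_t>0$ and is seen only by the publisher.

Advertiser $a\in[A]$ privately draws per-click valuations $\mathbf v_a\sim F_a$ on $\mathbb R_+^T$. Draws are independent across advertisers and may be arbitrarily dependent across segments. The click-through rate is $\alpha_s\beta_t\gamma_a$, with $\beta_t,\gamma_a>0$.

A mechanism maps bids to allocation probabilities $x_{ast}$ and expected payments $m_a$. It is *feasible* if $\sum_sx_{ast}\le1$ and $\sum_ax_{ast}\le1$. Advertiser $a$'s utility is
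$$\sum_{s,t}p_t\alpha_s\beta_t\gamma_av_{at}x_{ast}-m_a .$$
The mechanism is Bayesian incentive compatible (BIC) if truthful bidding maximizes expected utility against truthful rivals. It is Bayesian individually rational (BIR) if that utility is non-negative. Types and bids range over the support of the prior.

Let $\mathrm{Rev}^{\mathrm{OPT}}$ be the largest revenue of a feasible BIC and BIR mechanism. Like TMP, we take the maxima that define mechanisms to be attained.

### 4.2 The Information-Bundling Position Auction

In statements about IBPA we assume that valuations have finite means.

**Revenue curves.** A *single-advertiser mechanism* specifies $\chi_t(\mathbf v)\in[0,1]$ and a price $\mu(\mathbf v)$. The utility $\sum_tp_t\beta_tv_t\chi_t(\mathbf b)-\mu(\mathbf b)$ must be maximized at $\mathbf b=\mathbf v$ and be non-negative there. Let $\Phi_a(q)$ be the largest $\mathbb E\mu$ subject to $\mathbb E\sum_tp_t\chi_t\le q$, and let $M_a(q)$ attain it.

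The curve is non-decreasing, and it is concave because mechanisms can be mixed. Revenue cannot exceed the value delivered, so finite means give $\Phi_a(q)\to0$ as $q\to0$. Hence $\Phi_a(z)=\int_0^z\Phi_a'(q)\,dq$.

**Allocation.** An advertiser with quantile $q$ has score $\gamma_a\Phi_a'(q)$. Advertisers with positive scores fill the slots in order of score, with ties broken by a fixed or random priority order. Let $\omega_a(q)$ be $a$'s expected slot effect at quantile $q$ when its rivals' quantiles are independent and uniform. This function is non-increasing.

**Quantiles and payments.** Let $\theta_a\in[0,1]$ be random with $\Pr(\theta_a>q)=\omega_a(q)$ for almost every $q$. Let $(\bar\chi_a,\bar\mu_a)$ be the average of $M_a(\theta_a)$. IBPA charges $\gamma_a\bar\mu_a(\mathbf v_a)$ in expectation. In segment $t$ it assigns quantiles by a randomized map $Q_{at}$ such that
$$Q_{at}(\mathbf v_a)\sim\mathrm{Unif}[0,1],\qquad \mathbb E[\omega_a(Q_{at}(\mathbf v_a))\mid\mathbf v_a]=\bar\chi_{at}(\mathbf v_a).\tag{1}$$
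We say that *IBPA exists* if such maps exist. Each advertiser then faces a mixture of single-advertiser mechanisms, so IBPA is BIC and BIR.

**Revenue.** Let $W_a=\gamma_a\Phi_a'(U_a)$, with the $U_a$ independent and uniform. Let $W_{(s)}$ be the $s$-th largest score, or zero if $s>A$. Then
$$\mathrm{Rev}^{\mathrm{IBPA}}=\sum_a\gamma_a\mathbb E\,\Phi_a(\theta_a)=\sum_a\int_0^1\gamma_a\Phi_a'(q)\,\omega_a(q)\,dq=\mathbb E\sum_s\alpha_sW_{(s)}.\tag{2}$$

Section 3.1 shows that (1) can be unsatisfiable. The following sufficient condition is needed only for the counterexample.

**Proposition 1.** *Suppose that $p_t$ and $\beta_t$ do not depend on $t$, and that each prior has finite support and is invariant under cyclic shifts of the segments. Then the $M_a(q)$ can be chosen so that IBPA exists.*

*Proof.* See Web Appendix A.

### 4.3 The Request Auction (RA)

The repair keeps the hidden segment, the multidimensional bids, and the offline construction of menus. It tracks supply separately for each slot and segment, and it replaces ranking with a lottery.

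**Offline stage.** A *slot menu* for advertiser $a$ specifies probabilities $\chi_{ast}(\mathbf v)$, with $\sum_s\chi_{ast}(\mathbf v)\le1$, and a price $\mu_a(\mathbf v)$. It must be incentive compatible and individually rational for the utility in Section 4.1 when all its promises are honored.

Put $y_{ast}=\mathbb E\chi_{ast}(\mathbf v_a)$. A family of menus is *admissible* if $\sum_ay_{ast}\le1$ for all $s,t$. Its *value* is $V=\sum_a\mathbb E\mu_a(\mathbf v_a)$. The publisher selects an admissible family of maximum value. The advertisers' problems are linked only through these $ST$ supply constraints.

**Online stage.** Given segment $t$ and bids $\mathbf b_a$, the publisher performs the following steps with independent randomness.

1. Draw at most one request for each advertiser, choosing slot $s$ with probability $\chi_{ast}(\mathbf b_a)$. For each slot, add a request from a dummy advertiser $0$ with probability $y_{0st}=1-\sum_{a\ge1}y_{ast}$.
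2. Give each request a time $\tau$ uniform on $[0,1]$. A request by $a\ge0$ for slot $s$ survives with probability $e^{-y_{ast}\tau}$.
3. Award each slot to its earliest surviving request. Leave it empty if that request is the dummy's or if none survives.
4. Charge advertiser $a$ the amount $(1-1/e)\mu_a(\mathbf b_a)$.

## 5 Theoretical Analysis

### 5.1 Revenue Approximation for IBPA

Define
$$Z=\sum_{s=1}^S\alpha_s,\qquad \kappa=\min_{1\le k\le S}\frac{Z\alpha_k}{\alpha_k+\dots+\alpha_S}.$$
The term $k=1$ equals 1, so $0<\kappa\le1$.

**Theorem 2.** *Suppose that valuations are independent across advertisers and have finite means, and that IBPA exists. Then*
$$\mathrm{Rev}^{\mathrm{IBPA}}\ge(1-e^{-\kappa})\,\mathrm{Rev}^{\mathrm{OPT}}.$$
*If the slot effects are log-concave, meaning that $\alpha_{s+1}/\alpha_s$ is non-increasing, then $\kappa=1$ and the factor is $1-1/e$.*

*Proof.* See Web Appendix B.

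The argument compares the two revenues one score threshold at a time. If $\pi$ advertisers exceed a threshold on average, the optimum is credited with at most $\min\{\pi,Z\}$. IBPA collects at least $Z(1-e^{-\kappa\pi/Z})$, by the reasoning of Section 3.3. The case $\kappa=1$ covers display advertising, any two-slot page, identical slots, and linear or geometric decay.

### 5.2 Revenue Approximation for All Slot Effects

**Theorem 3.** *Suppose that valuations are independent across advertisers, with any dependence across segments and any slot effects. With any admissible family of value $V$, RA is feasible, BIC, and BIR, and earns exactly $(1-1/e)V$. With a family of maximum value,*
$$\mathrm{Rev}^{\mathrm{RA}}\ge\left(1-\frac1e\right)\mathrm{Rev}^{\mathrm{OPT}}.$$

*Proof.* See Web Appendix B.

The lottery grants every request with probability exactly $1-1/e$. Each menu is thus scaled by a constant, which leaves incentives unchanged. The menus induced by the optimal mechanism are among those the publisher could have selected.

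### 5.3 No Uniform Guarantee for IBPA

Section 3.2 refutes only a step in TMP's proof, and Section 3.1 concerns a market in which IBPA is undefined. The next result refutes the conclusion in markets where IBPA is defined. Write $H_L=1+\frac12+\dots+\frac1L$.

**Theorem 4.** *For every integer $L\ge2$ there is a market with equally likely segments and independent, identically distributed advertisers with finitely many types, in which IBPA exists and*
$$\mathrm{Rev}^{\mathrm{IBPA}}\le\frac{2}{(1-1/e)H_L}\,\mathrm{Rev}^{\mathrm{OPT}}.$$
*The factor is below $0.62<1-1/e$ at $L=100$ and tends to zero as $L$ grows.*

*Proof.* See Web Appendix B.

The market has $L$ tiers of slots, each matched to a block of segments. An advertiser's values for the tiers are a random rotation of $1,\frac12,\dots,\frac1L$. Their sum is always $H_L$, which a bundle extracts in full. Each tier sold alone yields only about $1/L$, and IBPA's revenue is bounded by a sum of such terms.

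## 6 Discussion & Conclusion

The $1-1/e$ guarantee has a short proof in two forms. It holds for IBPA when the mechanism exists, means are finite, and slot effects are log-concave. It holds for the request auction under independence alone. It does not hold for IBPA in general.

Several limits remain. The markets in Theorem 4 are very large, so they say little about IBPA's performance on a typical page. We do not claim that $1-e^{-\kappa}$ is the best factor for each sequence of slot effects.

The request auction always forgoes a $1/e$ share of its menus' value, so it does not dominate scalar-bid auctions. TMP's dominance theorem also needs qualification: in the market of Section 3.1, even the formal expression (2) equals $3/4$, while full disclosure earns 1. We have not examined their monotonicity theorem or their empirical results.

# Web Appendix

## Web Appendix A: Proofs from Section 4

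**Proof of Proposition 1.** We use the following theorem of Strassen (1965). If integrable random variables $X,Y$ have equal means and $\mathbb E(X-c)^+\le\mathbb E(Y-c)^+$ for every real $c$, then they can be coupled so that $\mathbb E[Y\mid X]=X$.

Fix an advertiser and omit its subscript. With finite support, $\Phi$ is the value of a linear program and is piecewise linear. Hence $\omega$ is a step function and $\theta$ takes finitely many values.

Let $q^*$ be the smallest maximizer of $\Phi$. Scores vanish beyond $q^*$, so $\theta\le q^*$. Since $\Phi$ is strictly increasing on $[0,q^*]$, the allocation constraint binds for $M(q)$ on this interval. Averaging $M(q)$ over cyclic shifts preserves optimality and makes its allocation rule satisfy $\mathbb E\chi_t^q=q$ for every $t$.

Fix $t$, and set $X=\bar\chi_t(\mathbf v)$ and $Y=\omega(U)$ with $U$ uniform. Both have mean $\mathbb E\theta$. Given $c$, let $\rho=\Pr(X>c)$. Because $0\le\chi_t^q\le1$ and $\mathbb E\chi_t^q=q$,
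$$\mathbb E[X\mathbf 1_{X>c}]\le\mathbb E\min\{\theta,\rho\}=\int_0^\rho\omega(q)\,dq .$$
Therefore $\mathbb E(X-c)^+\le\int_0^\rho(\omega(q)-c)\,dq\le\mathbb E(Y-c)^+$, and Strassen's coupling exists.

Given $\mathbf v$, draw $Y$ from its conditional law given $X=\bar\chi_t(\mathbf v)$. Then draw $Q_t$ uniformly from $\{q:\omega(q)=Y\}$. This map satisfies (1). ∎

## Web Appendix B: Proofs from Section 5

**Proof of Theorem 2.** For $\lambda\ge0$, let $\pi_a(\lambda)=\Pr(W_a>\lambda)$ and $\pi(\lambda)=\sum_a\pi_a(\lambda)$.

*Upper bound on the optimum.* In the optimal mechanism, let $\chi_t(\mathbf v_a)$ be $a$'s expected slot effect in segment $t$, and let $\gamma_a\mu(\mathbf v_a)$ be its expected payment, both averaged over its rivals. By independence, BIC, and BIR, this is a single-advertiser mechanism. Put $z_a=\mathbb E\sum_tp_t\chi_t$. Feasibility gives $\sum_az_a\le Z$.

The set $\{q:\gamma_a\Phi_a'(q)>\lambda\}$ is an initial interval of length $\pi_a(\lambda)$. Thus
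$$\mathrm{Rev}^{\mathrm{OPT}}\le\sum_a\gamma_a\Phi_a(z_a)=\int_0^\infty\sum_a\min\{z_a,\pi_a(\lambda)\}\,d\lambda\le\int_0^\infty\min\{Z,\pi(\lambda)\}\,d\lambda.\tag{3}$$

*Lower bound on IBPA.* Let $\Lambda(k)=\alpha_1+\dots+\alpha_k$, and let $N_\lambda$ count the scores above $\lambda$. By (2),
$$\mathrm{Rev}^{\mathrm{IBPA}}=\int_0^\infty\mathbb E\,\Lambda(N_\lambda)\,d\lambda .$$
Put $\delta=\kappa/Z\le1$. The definition of $\kappa$ gives $\alpha_k\ge\delta(Z-\Lambda(k-1))$ for all $k\ge1$. By induction, $Z-\Lambda(k)\le Z(1-\delta)^k$. The scores are independent, so
$$\mathbb E\,\Lambda(N_\lambda)\ge Z\Big(1-\prod_a\big(1-\delta\pi_a(\lambda)\big)\Big)\ge Z\big(1-e^{-\kappa\pi(\lambda)/Z}\big)\ge(1-e^{-\kappa})\min\{Z,\pi(\lambda)\}.$$
The last step holds because $1-e^{-\kappa x}$ is concave, increasing, and zero at $x=0$. Integrating and applying (3) proves the bound.

Finally, log-concavity gives $\alpha_{k+i}\le\alpha_k\alpha_{1+i}$ for $i\ge0$. Summing over $i$ yields $\alpha_k+\dots+\alpha_S\le Z\alpha_k$, so $\kappa=1$. ∎

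**Proof of Theorem 3.** RA is feasible because each advertiser makes at most one request and each slot grants at most one.

Fix $s,t$ and abbreviate $y_{ast}$ to $y_a$, so that $\sum_{a\ge0}y_a=1$. A truthful rival $a'$, or the dummy, has a surviving request for slot $s$ before time $\tau$ with probability
$$y_{a'}\int_0^\tau e^{-y_{a'}u}\,du=1-e^{-y_{a'}\tau}.$$
These events are independent across rivals. Whatever advertiser $a$ bids, a request it makes for slot $s$ is therefore granted with probability
$$\int_0^1e^{-y_a\tau}\prod_{a'\ne a}e^{-y_{a'}\tau}\,d\tau=\int_0^1e^{-\tau}\,d\tau=1-\frac1e .$$
Payments are scaled by the same factor. Hence, for every type and bid, expected utility in RA is $1-1/e$ times utility in the slot menu. This gives BIC, BIR, and revenue $(1-1/e)V$.

Now average the optimal mechanism's $x_{ast}$ and $m_a$ over $a$'s rivals. Independence, BIC, and BIR make the results slot menus, and feasibility makes the family admissible. Its value is $\mathrm{Rev}^{\mathrm{OPT}}$, so the maximum value is at least this large. ∎

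**Proof of Theorem 4.**

*The market.* Let $K=4L^2$. For $j=0,\dots,L-1$, tier $j$ consists of $K^{2j}$ slots with effect $K^{-j}$. Tiers $0,\dots,j$ together contain $k_j\le2K^{2j}$ slots. Let $n=k_{L-1}$. There are $n$ advertisers and $n$ equally likely segments, with $\beta_t=\gamma_a=1$. Index slots and segments modulo $n$.

Each advertiser independently draws $(\sigma,r)$ uniformly from $\mathbb Z_n\times\mathbb Z_L$. Its *block* $j$ is the set of segments $t$ for which slot $t+\sigma$ lies in tier $j$. Let $i_j\in\{1,\dots,L\}$ be congruent to $j+r$ modulo $L$, and define valuations by
$$p_tv_t=\frac{K^{-j}}{i_j}\qquad\text{for } t\text{ in block } j .$$
The prior is invariant under cyclic shifts, so IBPA exists by Proposition 1.

*Lower bound on the optimum.* Offer type $(\sigma,r)$ slot $t+\sigma$ in every segment $t$, at price $H_L$. This option is worth
$$\sum_jK^{2j}\cdot K^{-j}\cdot\frac{K^{-j}}{i_j}=H_L ,$$
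so the menu is individually rational. Since $K\ge L$, valuations decrease from each block to the next, and truthful reporting pairs better slots with more valuable segments. A misreport only permutes the slots at the same price, which cannot help by the rearrangement inequality.

Every $y_{ast}$ equals $1/n$. These menus are thus admissible with value $nH_L$, and Theorem 3 gives
$$\mathrm{Rev}^{\mathrm{OPT}}\ge(1-1/e)\,nH_L.\tag{4}$$

*Upper bound on the revenue curve.* We show that, for each $j$,
$$\Phi(k_j/n)\le2K^j/L.\tag{5}$$
Take a single-advertiser mechanism with $\mathbb E\sum_t\chi_t\le k_j$. Fix $\sigma$, and label the $L$ types with this $\sigma$ by $i=i_j$. They share the same blocks. For type $i$'s option, let

- $g_i=K^{-j}\sum_{t\in\text{block }j}\chi_t$, so that $g_i\le K^j$;
- $d_i$ be its value to type $i$ from all other blocks;
- $\mu_i$ be its price.

Set $g_{L+1}=\mu_{L+1}=0$. Type $i$ weakly prefers its own option to that of type $i+1$, or to abstaining when $i=L$. Therefore
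$$\frac{g_i}{i}+d_i-\mu_i\ge\frac{g_{i+1}}{i}-\mu_{i+1}.$$
Multiplying by $i$ and summing gives $\sum_i\mu_i\le g_1+\sum_ii\,d_i\le K^j+L\sum_id_i$. Dividing by $L$ and averaging over $\sigma$, we obtain
$$\mathbb E\mu\le K^j/L+L\,\mathbb Ed .$$

The blocks before $j$ are worth at most $\sum_{l<j}K^{2l}K^{-l}\le2K^{j-1}$ in total. Each segment in a later block is worth at most $K^{-j-1}$, so those blocks contribute at most $K^{-j-1}k_j\le2K^{j-1}$ in expectation. Hence $\mathbb Ed\le4K^{j-1}=K^j/L^2$, which proves (5).

*Upper bound on IBPA.* Rank all $n$ scores, breaking ties uniformly at random. Each advertiser is among the top $k$ with probability $k/n$. Since $\Phi'$ is non-increasing, its expected score on that event is at most $\int_0^{k/n}\Phi'=\Phi(k/n)$. The top $k$ scores thus have expected sum at most $n\Phi(k/n)$.

Since $\alpha_s\le\sum_jK^{-j}\mathbf 1_{s\le k_j}$, equations (2) and (5) give
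$$\mathrm{Rev}^{\mathrm{IBPA}}\le\sum_{j=0}^{L-1}K^{-j}\,n\,\Phi(k_j/n)\le2n .$$
Combining this with (4) proves the inequality. The numerical claim follows from $H_{100}>5.18$. ∎
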